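# A Scalar Proof of the Optimal Control Interpretation of Augmented Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms allow the agents of a network to solve a common optimization problem using local information, and auxiliary states are often added to them to improve their transients. Hallinan and Lestas proved that a broad class of such augmented algorithms, including those with projections for inequality constraints, solve a network-wide optimal control problem. We give a short proof of their theorem. The cost splits into one term for each scalar state, and each term can be evaluated without knowing the signal that drives that state. The network problem thus reduces to a one-line identity for a single integrator. The proof applies to every input that brings the primal and dual variables to the optimum, whether or not the internal states converge. It also covers coupling inequality constraints and feed-forward terms at the edges.

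## 1 Introduction

Large networks often have to reach an optimal operating point without a central coordinator. The primal-dual dynamics of Arrow, Hurwicz and Uzawa [1] are a standard means of doing so, with applications ranging from congestion control [7] to power systems [12]. Since these dynamics can oscillate, they are commonly modified along the lines of the augmented Lagrangian method [5]. Yamashita, Hatanaka, Yamauchi and Fujita [14] described a general family of such modifications, in which each integrator is placed in parallel with stable first-order filters, and proved convergence by passivity.

When an algorithm drives a physical process, its transient matters as well as its limit. Inverse optimal control [6, 9, 11] addresses this by finding a cost functional that a given feedback minimizes. Functionals of this kind are known for congestion control [8], for smooth passive networks [4], and for mirror descent [13], the last building on the Brezis–Ekeland principle [2].

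Hallinan and Lestas [3, Proposition 1] obtained such a functional for the algorithms of [14]. Inequality constraints make these algorithms discontinuous, so the smooth theory in [4] does not apply. The proof in [3] instead rewrites the outputs, the feedback, the state cost and the control cost in terms of the gradients of three families of storage functions, and then reassembles the dynamics from these expressions. We know of no other proof that covers the projected case.

Here we reduce the theorem to one dimension. One use of the optimality conditions splits the cost over the scalar states. Each state can then be treated in isolation, with the rest of the network regarded as an arbitrary external signal. The same calculation serves for primal and dual states, with or without projection, and the value function emerges at the end as a sum of boundary terms.

The theorem and its cost functional are due to [3], the value function is the storage function of [14], and completing a square against a total derivative is classical. Our contribution is the scalar reduction, together with a justification of the limit at infinite time under output convergence alone.

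Section 2 sets out the optimization problem and the algorithm. Section 3 states the theorem and compares the two proofs. Extensions are collected in Section 4, and Section 5 concludes. Proofs appear in the appendices and use no result from the works above.

### Notation and Definitions

For $s\in\mathbb R$ and $x\ge 0$, we set $[s]^+_x=0$ if $x=0$ and $s<0$, and $[s]^+_x=s$ otherwise. Inputs are measurable. A trajectory is a locally absolutely continuous function on $[0,\infty)$ that satisfies its differential equation almost everywhere (a.e.). Integrals of non-negative functions take values in $[0,\infty]$.

## 2 Augmented Distributed Optimization

### 2.1 Static Optimization Problem

On a graph with nodes $\mathcal V$ and edges $\mathcal E$, each node $i$ holds a variable $\theta_i\in\mathbb R$ and convex, continuously differentiable functions $F_i$ and $G_i$. Writing $F(\theta)=\sum_iF_i(\theta_i)$ and $G(\theta)=[G_i(\theta_i)]_{i\in\mathcal V}$, the problem is

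$$
\min_\theta\ F(\theta)\quad\text{subject to}\quad G(\theta)\le 0,\quad \mathcal A^\top\theta=0, \tag{1}
$$

where $\mathcal A\in\mathbb R^{|\mathcal V|\times|\mathcal E|}$ encodes consensus. Its Lagrangian is

$$
L(\theta,\lambda,\mu)=F(\theta)+\lambda^\top G(\theta)+\mu^\top\mathcal A^\top\theta .
$$

Write $y=(\theta,\lambda,\mu)$ and $\eta=\nabla G(\theta)\lambda$, where the columns of $\nabla G$ are the gradients of the entries of $G$. Throughout, $y^*=(\theta^*,\lambda^*,\mu^*)$ is a saddle point. That is, $\lambda^*\ge0$ and

$$
L(\theta^*,\lambda,\mu)\le L(y^*)\le L(\theta,\lambda^*,\mu^*)\qquad\text{for all }\theta,\ \mu\text{ and }\lambda\ge0 . \tag{2}
$$

With $\eta^*=\nabla G(\theta^*)\lambda^*$, stationarity in $\theta$ and $\mu$ gives

$$
\nabla F(\theta^*)+\eta^*+\mathcal A\mu^*=0,\qquad \mathcal A^\top\theta^*=0 . \tag{3}
$$

### 2.2 Augmented Algorithm

Primal-dual algorithms descend $L$ in $\theta$ and ascend it in $(\lambda,\mu)$. They are therefore driven by

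$$
g=(\phi,\ G(\theta),\ \omega),\qquad \phi=-\nabla F(\theta)-\eta-\mathcal A\mu,\qquad \omega=\mathcal A^\top\theta .
$$

Let $c$ index the scalar entries of $y$ and $g$. In the augmented algorithm each entry of $y$ is a sum of states, $y_c=\sum_{k=1}^{\rho_c}x_{ck}$, which evolve according to

$$
\dot x_{c1}=[\,b_{c1}g_c\,]_{c1},\qquad
\dot x_{ck}=[\,b_{ck}g_c-a_{ck}x_{ck}\,]_{ck}\quad(2\le k\le\rho_c). \tag{4}
$$

All $a_{ck}$ and $b_{ck}$ are positive. If $y_c$ is an entry of $\lambda$, its states are non-negative and $[s]_{ck}=[s]^+_{x_{ck}}$. Otherwise $[s]_{ck}=s$. States with $k\ge2$ are called *auxiliary*, and $\sum'$ denotes a sum over all pairs $(c,k)$ with $2\le k\le\rho_c$.

The following table translates this notation into that of [3].

| $y_c$ | $g_c$ | $x_{ck}$ | $a_{ck},\ b_{ck}$ |
|---|---|---|---|
| $\theta_i$ | $\phi_i$ | $\xi_{ik}$ | $a_{ik},\ b_{ik}$ |
| $\lambda_i$ | $G_i(\theta_i)$ | $\tau_{ik}$ | $\hat a_{ik},\ \hat b_{ik}$ |
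| $\mu_j$ | $\omega_j$ | $\zeta_{jk}$ | $\check a_{jk},\ \check b_{jk}$ |

**Remark 1.** In [3], $y^*$ is by definition the limit of $y(t)$ under (4), so convergence is part of the setting. A sufficient condition is given in [14, Theorem 12]: if a saddle point exists, the gradients are locally Lipschitz, and $\rho_c\ge2$ for every entry of $\theta$, then $y(t)$ converges to a saddle point.

## 3 Optimal Control Interpretation

### 3.1 Control Formulation

Fix the initial state $x(0)$, and replace the damping terms in (4) by free inputs $U=(u_{ck})$:

$$
\dot x_{c1}=[\,b_{c1}g_c\,]_{c1},\qquad
\dot x_{ck}=[\,b_{ck}g_c+u_{ck}\,]_{ck}\quad(2\le k\le\rho_c). \tag{5}
$$

The algorithm corresponds to the feedback

$$
u_{ck}=-a_{ck}x_{ck}. \tag{6}
$$

An input, taken together with a trajectory it generates, is *stabilizing* if $y(t)\to y^*$. Its cost is

$$
J(U)=\int_0^\infty\ell\,dt,\qquad
\ell=p+{\sum}'\left(\frac{u_{ck}^2}{2a_{ck}b_{ck}}+\frac{a_{ck}x_{ck}^2}{2b_{ck}}\right), \tag{7}
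$$

where, with $G_i$ standing for the $i$th entry of $G(\theta)$ and $\tau_{ik}$ for the states of $\lambda_i$,

$$
\begin{aligned}
p={}&(\theta-\theta^*)^\top\big(\nabla F(\theta)-\nabla F(\theta^*)+\eta-\eta^*\big)\\
&-\sum_i\Big((\tau_{i1}-\lambda_i^*)[G_i]^+_{\tau_{i1}}+\sum_{k\ge2}\tau_{ik}G_i\Big).
\end{aligned} \tag{8}
$$

This is exactly the cost in [3, (18)–(20)]. In the labels used there, $p=\sum_i(\sigma_{i1}+\sigma_{i2}+\sigma_{i4})$, the terms in $u_{ck}^2$ form $\|U\|_R^2$, and the terms in $x_{ck}^2$ form $\sigma_{i3}$, $\sigma_{i5}$ and $\sigma_{j1}$.

The following statement contains [3, Proposition 1]. Its proof is in Appendix A.

**Proposition 1.** *The integrand $\ell$ is non-negative, and every stabilizing input satisfies*

$$
J(U)=V(x(0))+\int_0^\infty r\,dt, \tag{9}
$$

*where*

$$
r={\sum}'\frac{(u_{ck}+a_{ck}x_{ck})^2}{2a_{ck}b_{ck}},\qquad
V(x)=\sum_c\frac{(x_{c1}-y_c^*)^2}{2b_{c1}}+{\sum}'\frac{x_{ck}^2}{2b_{ck}} .
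$$

*In particular, let $y^*$ be the limit of the algorithm (4) started at $x(0)$. Then the feedback (6) minimizes $J$ over all stabilizing inputs, the minimum is $V(x(0))$, and every minimizer satisfies (6) a.e.*

**Remark 2.** Identity (9) holds trajectory by trajectory. The competing inputs may therefore be open-loop, centralized or history-dependent.

### 3.2 Intuition

Consider one integrator $\dot x=bg+u$, driven by an arbitrary signal $g(t)$, with running cost

$$
\frac{u^2}{2ab}+\frac{ax^2}{2b}-xg .
$$

Substituting $g=(\dot x-u)/b$ eliminates the signal and leaves a perfect square minus the derivative of $x^2/2b$. Among trajectories that tend to zero, the total cost is thus at least $x(0)^2/2b$, with equality exactly when $u=-ax$. Neither the bound nor the feedback depends on $g$. A projection changes nothing, since it acts only when $x=0$, and then the term $xg$ vanishes.

The network cost (7) is a sum of such costs, plus total derivatives from the uncontrolled states. The states interact only through the signals $g_c$, and these drop out. This explains why a feedback that uses no communication is optimal for the whole network.

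### 3.3 Discussion

Steps 1 and 2 of Appendix A replace the five-step calculation in [3, Appendix A]. Two observations are retained from that calculation: the terms containing $\mathcal A$ can be moved from the nodes to the edges, and $x[s]^+_x=xs$. The following parts are no longer needed:

- the gradients of the three families of storage functions, and the identities linking them to the outputs;
- the representation of the feedback in the form $-\tfrac12R^{-1}B^\top\nabla V$, with $B$ the input matrix;
- the conversion of the state and control costs into gradient form, and the subsequent reassembly of the three vector fields.

Step 3 concerns the terminal value of $V$, which is set to zero in [3] because the input is stabilizing. This is immediate if one requires all auxiliary states to tend to zero, but it does not follow from convergence to a rest point of (5) with $y=y^*$.

For example, take two nodes joined by an edge, with $F_i=\theta_i^2/2$, $G_i\equiv-1$, and two states for each $\theta_i$. The only saddle point is $y^*=0$. Start from $(\xi_{i1},\xi_{i2})=(-1,1)$, with all other states zero. Under $U=0$ the system stays at rest with $y=y^*$ and $V>0$. Step 3 shows that such inputs have infinite cost, so the theorem holds under either reading of "stabilizing".

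The same step shows that $\ell$ dominates the primal-dual gap $L(\theta,\lambda^*,\mu^*)-L(\theta^*,\lambda,\mu)$, using a convexity estimate familiar from saddle-point methods [10]. This gives $\ell\ge0$ without the Bregman divergence lemmas of [3].

## 4 Further Results

### 4.1 General and Coupling Constraints

Appendix A uses neither the separability of $F$ and $G$ nor any property of $\mathcal A$. It therefore proves the following without change.

**Corollary 2.** *Proposition 1 holds for any convex, continuously differentiable $F:\mathbb R^N\to\mathbb R$, any $G:\mathbb R^N\to\mathbb R^M$ with convex, continuously differentiable entries, and any $\mathcal A\in\mathbb R^{N\times E}$. Either $M$ or $E$ may be zero.*

This allows vector variables and several constraints at each node. The case $M=0$ is the unconstrained result in [3, Section 4.1]. The case $E=0$ and $G(\theta)=H(\mathcal R\theta)$, with $H$ convex and $\mathcal R$ a routing matrix, is the result on coupling constraints in [3, Section 4.2].

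### 4.2 Feed-Forward Terms

A feed-forward gain $d_j\ge0$ at edge $j$ replaces $\mu_j$ by $\mu_j+d_j\omega_j$ in $\phi$. We continue to write $\mu_j$ for the sum of the edge states. To put this in control form, replace $\phi$ by $\phi+\mathcal Aw$ in (5), where $w$ is a further input with $w_j=0$ whenever $d_j=0$. The algorithm is then given by (6) and $w_j=-d_j\omega_j$.

**Proposition 3.** *Every stabilizing input $(U,w)$ satisfies*

$$
\int_0^\infty\Big(\ell+\sum_{d_j>0}\Big(\frac{w_j^2}{2d_j}+\frac{d_j\omega_j^2}{2}\Big)\Big)dt
=V(x(0))+\int_0^\infty\Big(r+\sum_{d_j>0}\frac{(w_j+d_j\omega_j)^2}{2d_j}\Big)dt .
$$

*Hence, if the algorithm with feed-forward converges to $y^*$, it minimizes the left-hand side over all stabilizing inputs.*

The proof is in Appendix B. Without inequality constraints this is the result of [3, Section 4.3], whose inputs are $u_{ck}/b_{ck}$ and $w_j$. The constrained case is mentioned there but not worked out.

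## 5 Conclusion

The optimality of augmented primal-dual dynamics follows from an identity for one integrator driven by an arbitrary signal. The network enters only when the cost is split over the states, and convexity is needed only for the sign of the cost. The consensus, coupling-constraint and feed-forward results of [3] all follow from this one argument.

## Appendix A. Proof of Proposition 1

**Step 1: Splitting the cost.** By (3),

$$
\nabla F(\theta)-\nabla F(\theta^*)+\eta-\eta^*=-\phi-\mathcal A(\mu-\mu^*),\qquad \mathcal A^\top(\theta-\theta^*)=\omega .
$$

The first line of (8) therefore equals $-(\theta-\theta^*)^\top\phi-(\mu-\mu^*)^\top\omega$. Writing each $\theta_i$ and $\mu_j$ as the sum of its states puts this in the same form as the second line, so

$$
p=-\sum_c(x_{c1}-y_c^*)[g_c]_{c1}-{\sum}'x_{ck}g_c . \tag{A.1}
$$

**Step 2: One state at a time.** Since $[g_c]_{c1}=\dot x_{c1}/b_{c1}$, the state $x_{c1}$ contributes $-\frac{d}{dt}\frac{(x_{c1}-y_c^*)^2}{2b_{c1}}$ to $\ell$.

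For an auxiliary state, drop the indices. A projection acts only when $x=0$, so $x\dot x=x(bg+u)$ in all cases. This state therefore contributes

$$
\frac{u^2}{2ab}+\frac{ax^2}{2b}-xg=\frac{(u+ax)^2}{2ab}-\frac{d}{dt}\frac{x^2}{2b}.
$$

Adding the contributions gives

$$
\ell=r-\frac{d}{dt}V(x)\qquad\text{a.e.} \tag{A.2}
$$

**Step 3: The infinite horizon.** We first check that $p\ge0$. The bracket in (A.1) differs from $g_c$ only when $y_c$ is an entry of $\lambda$, $x_{c1}=0$ and $g_c<0$. In that case the bracket is zero, while $(x_{c1}-y_c^*)g_c\ge0$. Hence

$$
\begin{aligned}
p\ \ge\ -(y-y^*)^\top g
&=(\theta-\theta^*)^\top\nabla_\theta L(y)-L(y)+L(\theta,\lambda^*,\mu^*)\\
&\ge L(\theta,\lambda^*,\mu^*)-L(\theta^*,\lambda,\mu)\ \ge\ 0 .
\end{aligned}
$$

The last line uses the convexity of $L(\cdot,\lambda,\mu)$ for $\lambda\ge0$, and then (2). Thus $\ell\ge0$, and integrating (A.2) gives

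$$
\int_0^T\ell\,dt+V(x(T))=V(x(0))+\int_0^T r\,dt . \tag{A.3}
$$

Let $U$ be stabilizing. If $J(U)=\infty$, then (A.3) and $V\ge0$ show that both sides of (9) are infinite. If $J(U)<\infty$, then $\sum' a_{ck}x_{ck}^2/2b_{ck}\le\ell$ is integrable, so all auxiliary states tend to zero along some sequence $T_n\to\infty$. Along this sequence $x_{c1}=y_c-\sum_{k\ge2}x_{ck}\to y_c^*$, and so $V(x(T_n))\to0$. Letting $T=T_n\to\infty$ in (A.3) proves (9).

Finally, $r\ge0$, with equality exactly when (6) holds. If $y^*$ is the limit of (4), the feedback (6) is stabilizing, and the remaining assertions follow from (9). ∎

## Appendix B. Proof of Proposition 3

The states are now driven by $\tilde g=g+(\mathcal Aw,0,0)$. Replacing $g$ by $\tilde g$ changes the right-hand side of (A.1) by $-(\theta-\theta^*)^\top\mathcal Aw=-\omega^\top w$. Step 2 is valid for any driving signal, and so gives

$$
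\ell-\omega^\top w=r-\frac{d}{dt}V(x)\qquad\text{a.e.}
$$

Adding $\sum_{d_j>0}(w_j+d_j\omega_j)^2/2d_j$ to both sides yields (A.2), with $\ell$ and $r$ replaced by the two integrands in Proposition 3. The function $p$ is unchanged, and the terms added to $\ell$ and $r$ are non-negative. Step 3 therefore applies as before. ∎
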